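# The Breakdown Frequency of Deconvolution Estimators From Repeated Measurements Under Supersmoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known uniform rates for the deconvolution estimators of Li and Vuong (1998), and for the role-switched estimators of Chen and Zhang (2022), stop before the denominator in Kotlarski's identity sinks to the noise level $n^{-1/2}$. This paper asks at which frequency the estimators actually fail. We assume three moments, a supersmooth denominator with exponent $\rho\ge1$, and that the logarithmic derivatives of its factors are $O(|t|^{\rho-1})$. Past the noise floor, the log modulus of the exponential-integral estimators behaves like a Brownian motion with an explicit variance. This yields a necessary and sufficient condition for uniform consistency and a Lévy limit law for the first frequency of failure. For three of the four estimators it also yields the limit law of the log uniform error. For example, with an ordinary smooth signal and supersmooth errors, the Li–Vuong estimator of the error characteristic function is uniformly consistent on $[-T_n,T_n]$ if and only if $T_n=o(\log^2n)$, although the noise floor is of order $(\log n)^{1/\rho}$.

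**Keywords:** nonparametric deconvolution; Kotlarski's identity; uniform consistency; invariance principle.

**JEL codes:** C13, C14.

## 1 Introduction

Two noisy measurements of a latent variable $X$ identify its law and the law of the error $\epsilon$ (Kotlarski 1967). Li and Vuong (1998) (LV, hereafter) turned this fact into estimators $\hat\varphi_X,\hat\varphi_\epsilon$ of the two characteristic functions. Their convergence rates were studied further by Bonhomme and Robin (2010), Comte and Kappus (2015) and Kurisu and Otsu (2022).

Chen and Zhang (2022) (CZ, hereafter) sharpened the uniform rates. They also introduced a second pair $\tilde\varphi_X,\tilde\varphi_\epsilon$ by exchanging the roles of signal and error. One of their findings is that the bound for $\hat\varphi_\epsilon$ on $[-T_n,T_n]$ does not involve the smoothness of $\epsilon$. That smoothness returns, however, in their side condition on $T_n$, which for normal errors allows only $T_n=O(\sqrt{\log n})$.

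Is such a restriction real? Each estimator is built from a ratio of empirical Fourier transforms. To our knowledge, every existing bound is informative only below the *noise floor*, the frequency at which the population denominator falls to $n^{-1/2}$. Beyond it one divides noise by noise, and it would be natural to expect immediate failure.

This paper determines what happens there. We require three moments, a supersmooth denominator with exponent $\rho\ge1$, and a bound on logarithmic derivatives (Assumptions 1 and 2). There are two contributions.

First, we approximate the estimators through and beyond the noise floor, where linearization no longer works. The log modulus of the exponential integral becomes a Brownian motion in the frequency variable.

Second, we find the exact range of uniform consistency of each estimator. For instance, if $X$ is ordinary smooth and $\epsilon$ is supersmooth, then for every $x>0$,
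$$
\frac{\log\sup_{|t|\le x\log^2n}|\hat\varphi_\epsilon(t)-\varphi_\epsilon(t)|}{\log n}\ \Rightarrow\ -\frac12+\sigma_*\sqrt x\,|N|,
$$
where $N$ is standard normal and $\sigma_*>0$ is explicit. So $\hat\varphi_\epsilon$ keeps a nearly parametric error on every range $o(\log^2n)$, whatever the value of $\rho\geq 1$, and then explodes at a random frequency.

The closest probabilistic work concerns the winding $\operatorname{Im}\int Z'/Z$ of a stationary complex Gaussian process $Z$. Le Doussal, Etzioni and Horovitz (2009) predicted its diffusive behavior. Buckley and Feldheim (2018) proved a variance formula and a central limit theorem, and their Lemma 3.1 computes covariances of Gaussian ratios like ours. In that setting the *real* part of the integral telescopes. Here it diffuses, because the numerator is not the derivative of the denominator. We also need a functional limit theorem of the type of Breuer and Major (1983) for an integrand with infinite variance. Its smooth part follows the method of Nourdin, Peccati and Reinert (2009, Section 6).

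Section 2 sets up the model and Section 3 states the results. Section 4 explains them informally, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and the Estimators

We observe $n$ independent copies $(Y_{j1},Y_{j2})$ of
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$
A characteristic function $\varphi$ is *ordinary smooth* (OS) if $|\varphi(t)|\asymp t^{-\beta}$ as $t\to\infty$, with $\beta>1$. It is *supersmooth* (SS) with exponent $\rho>0$ if $|\varphi(t)|\asymp t^{\beta}\exp(-t^\rho/\mu)$ for some real $\beta$ and $\mu>0$. An OS function is assigned the exponent $0$.

**Assumption 1.** *The variables $X,\epsilon_1,\epsilon_2$ are independent and have finite third moments. Both errors have the law of $\epsilon$, and $\mathbb E\epsilon=0$. Each of $\varphi_X,\varphi_\epsilon$ has no real zero and is OS or SS.*

We keep the numbering of CZ. The pair $(\varphi_X,\varphi_\epsilon)$ is (OS, OS) in Case 1, (OS, SS) in Case 2, (SS, OS) in Case 3 and (SS, SS) in Case 4.

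To treat both constructions together, write $Y_1=\xi+\eta$ and $V=\xi+\zeta$ as follows.

| | $(\xi,\eta,\zeta)$ | $V$ | $\bar m$ | $\check\varphi_\xi$ | $\check\varphi_\eta$ |
|---|---|---|---|---|---|
| LV | $(X,\epsilon_1,\epsilon_2)$ | $Y_2$ | $0$ | $\hat\varphi_X$ | $\hat\varphi_\epsilon$ |
| CZ | $(\epsilon_1,X,-\epsilon_2)$ | $Y_1-Y_2$ | $n^{-1}\sum_jY_{j1}$ | $\tilde\varphi_\epsilon$ | $\tilde\varphi_X$ |

With $\hat\psi(t)=n^{-1}\sum_je^{\mathrm itY_{j1}}$, the estimators are
$$
\check\varphi_\xi(t)=\exp\left(\int_0^t\frac{\sum_j\mathrm iY_{j1}e^{\mathrm isV_j}}{\sum_je^{\mathrm isV_j}}\,ds-\mathrm it\bar m\right),\qquad \check\varphi_\eta(t)=\frac{\hat\psi(t)}{\check\varphi_\xi(t)}. \tag{1}
$$
The next assumption refers to whichever construction is in use.

**Assumption 2.** *The larger of the exponents of $\varphi_\xi$ and $\varphi_\zeta$, denoted by $\rho$, is at least $1$. Moreover,*
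$$|\varphi_\xi'(t)/\varphi_\xi(t)|+|\varphi_\zeta'(t)/\varphi_\zeta(t)|\le C(1+|t|)^{\rho-1}\quad\text{for all }t.$$

This allows Cases 2–4 for the LV estimators, and Cases 2 and 4 for the CZ estimators. The inequality is a quantitative form of the bound conjectured in Remark 3 of CZ, and we assume it. By the formulas in that remark, it holds when $\xi$ and $\zeta$ are drawn from the normal, Student, Laplace and Gamma families and at least one is SS.

Define the *noise floor*
$$s_n=\inf\{s>0:|\varphi_V(s)|=n^{-1/2}\}\asymp(\log n)^{1/\rho}.$$
The side conditions in Theorems 2–4 of CZ force $T_n<s_n$ for large $n$. The *margins* of $\check\varphi_\xi$ and $\check\varphi_\eta$ are
$$m_{\xi,n}=-\log|\varphi_\xi(s_n)|,\qquad m_{\eta,n}=-\log|\varphi_\zeta(s_n)|=\tfrac12\log n-m_{\xi,n}.$$
Both tend to infinity. For an estimator $\check\varphi$ of $\varphi$, write $m_n$ for its margin and
$$R_n(T)=\sup_{|t|\le T}|\check\varphi(t)-\varphi(t)|.$$
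The error is set to $+\infty$ from the first real zero of the denominator in (1) onwards.

## 3 Main Results

### 3.1 An invariance principle past the noise floor

Put $U=Y_1-\mathbb EY_1$ and $b_k(h)=\mathbb E[U^ke^{\mathrm ihV}]$. Let $(W,Z)$ be the centered, circularly symmetric, stationary complex Gaussian process with
$$\mathbb E[Z(h)\overline{Z(0)}]=b_0(h),\qquad \mathbb E[W(h)\overline{Z(0)}]=b_1(h),\qquad \mathbb E[W(h)\overline{W(0)}]=b_2(h).$$
It is obtained by integrating $Ue^{\mathrm isV}$ and $e^{\mathrm isV}$ against complex white noise controlled by the law of $(U,V)$. Set
$$S(u)=\operatorname{Re}\int_0^u\frac{\mathrm iW(s)}{Z(s)}\,ds .$$
Finally, let $r=|\varphi_V|^2$, $\Lambda_\xi=-\log|\varphi_\xi|$ and $\Lambda_\zeta=-\log|\varphi_\zeta|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) As $T\to\infty$, $T^{-1/2}S(T\,\cdot)\Rightarrow\sigma_*B$ in $C[0,1]$, where $B$ is a standard Brownian motion and*
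$$
\sigma_*^2=\int_{\mathbb R}\left\{\frac{\operatorname{Var}\eta}{2}\log\frac1{1-r}+\frac{r}{1-r}\,\Lambda_\xi'\Lambda_\zeta'\right\}dh\in(0,\infty). \tag{2}
$$

*(ii) Fix $a>1$. On an extension of the probability space there are copies $S_n$ of $S$ such that*
$$\sup_{0\le u\le(\log n)^a}\Big|\log|\check\varphi_\xi(s_n+u)|+m_{\xi,n}-S_n(u)\Big|=O_P(1).$$

### 3.2 The uniform error

Given $u_n>0$, let $M_n=\max_{[0,u_n]}S_n$ when the estimator is $\check\varphi_\xi$, and $M_n=\max_{[0,u_n]}(-S_n)$ when it is $\check\varphi_\eta$. If $u_n\to\infty$, Theorem 1(i) and the reflection principle give
$$M_n/\sqrt{u_n}\Rightarrow\sigma_*|N|. \tag{3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\check\varphi$ be $\hat\varphi_X$, $\hat\varphi_\epsilon$ or $\tilde\varphi_\epsilon$. If $u_n\to\infty$ and $u_n\le(\log n)^a$, then*
$$\log R_n(s_n+u_n)=-m_n+M_n+o_P(m_n+\sqrt{u_n}).$$

The theorem permits a wide choice of bandwidths for density estimation. Let $\varphi_K$ be bounded, supported in $[-1,1]$ and equal to one near zero. Let $\check f$ be the inverse Fourier transform of $\check\varphi(t)\varphi_K(h_nt)$, and let $f$ be the target density.

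**Corollary 1.** *In the setting of Theorem 2, suppose that $m_n/\log n\to\nu>0$. If $\log n\ll h_n^{-1}\ll\log^2n$, then $\sup_x|\check f(x)-f(x)|\le n^{-\nu+o_P(1)}$.*

Thus the single choice $h_n=(\log n)^{-3/2}$ gives the rate $n^{-1/2+o_P(1)}$ for $\hat f_\epsilon$ in Case 2 and for $\hat f_X$ in Case 3. No smoothness parameter needs to be known. By comparison, the side condition of CZ in Case 3 stops where $|\varphi_X|$ is still at least $n^{-1/4+o(1)}$.

### 3.3 The range of uniform consistency

For a tolerance $\delta>0$, the *breakdown frequency* of $\check\varphi$ is
$$\tau_n=\inf\{t>0:|\check\varphi(t)-\varphi(t)|>\delta\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\check\varphi$ be any of the four estimators.*

*(i) For a deterministic sequence $T_n$, $R_n(T_n)\to0$ in probability if and only if $(T_n-s_n)_+=o(m_n^2)$. If $(T_n-s_n)/m_n^2\to\infty$, then $R_n(T_n)\to\infty$ in probability.*

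*(ii) For every $\delta>0$,*
$$\frac{\tau_n-s_n}{m_n^2}\Rightarrow\frac1{\sigma_*^2N^2}.$$

### 3.4 The regularized estimator

Comte and Kappus (2015) multiply the LV integrand in (1) by $\min\{1,n^{-1/2}|\sum_je^{\mathrm isV_j}|\}$. They then project the resulting estimate of $\varphi_X(t)$ onto the unit disc. This changes only a constant in the breakdown law.

**Theorem 4.** *Let Assumptions 1 and 2 hold for the LV construction. The Comte–Kappus estimator of $\varphi_X$ is uniformly consistent on $[-T_n,T_n]$ if and only if $(T_n-s_n)_+=o(m_{\xi,n}^2)$. For $\delta\in(0,1)$ it satisfies Theorem 3(ii), with $m_n=m_{\xi,n}$ and another constant in $(0,\infty)$ in place of $\sigma_*$.*

### 3.5 Summary and remarks

Table 1 lists the margins. Whenever the margin is of order $\log n$, the range of uniform consistency is exactly $T_n=o(\log^2n)$.

**Table 1: Asymptotic margins $m_n$**

| | Case 2 | Case 3 | Case 4, $\rho_x=\rho_\epsilon$ |
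|---|---|---|---|
| $\hat\varphi_X$ | $(\beta_x/\rho)\log\log n$ | $\frac12\log n$ | $\frac\kappa2\log n$ |
| $\hat\varphi_\epsilon$ | $\frac12\log n$ | $(\beta_\epsilon/\rho)\log\log n$ | $\frac{1-\kappa}2\log n$ |
| $\tilde\varphi_X,\ \tilde\varphi_\epsilon$ | $\frac14\log n$ | not covered | $\frac14\log n$ |

*Note:* $\kappa=\mu_\epsilon/(\mu_x+\mu_\epsilon)$. In Case 4 with unequal exponents, the LV margin of the smoother variable is asymptotic to $\frac12\log n$. The other LV margin is of order $(\log n)^{\min(\rho_x,\rho_\epsilon)/\rho}$.

**Remark 1** (A reversed ranking). In Case 2 the bounds of CZ favor $\hat\varphi_X$ over $\tilde\varphi_X$. Yet $\hat\varphi_X$ fails within $O_P((\log\log n)^2)$ of its noise floor, whereas $\tilde\varphi_X$ survives to frequencies of order $\log^2n$.

**Remark 2** (Which LV estimator fails first). Consider the last column of Table 1. The proof of Theorem 3 expresses both LV breakdown frequencies through the same $S_n$. Divided by $(\frac12\log n)^2$, they converge jointly to the hitting times of $\kappa$ and $-(1-\kappa)$ by $\sigma_*B$. Hence $\hat\varphi_\epsilon$ fails first with limiting probability $\kappa$. For normal $X$ and $\epsilon$, $\kappa$ is the reliability ratio $\operatorname{Var}X/\operatorname{Var}Y_1$, and (2) becomes
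$$\sigma_*^2=\frac{\sqrt\pi\,(1+\kappa)\operatorname{Var}\epsilon}{2\sqrt{\operatorname{Var}Y_1}}\sum_{k\ge1}k^{-3/2}.$$

## 4 A Heuristic Explanation of the Breakdown

Below $s_n$, the estimator $\check\varphi_\xi$ tracks $\varphi_\xi$, so it reaches the noise floor with modulus about $e^{-m_{\xi,n}}$. Above $s_n$, the numerator and the denominator in (1) are both noise. Their factors $\sqrt n$ cancel, and after centering $Y_1$ the integrand is the stationary ratio $\mathrm iW/Z$.

If $Y_1$ were equal to $V$, the real part of the integral would be an increment of $\log|Z|$, which does not diffuse. The independent component $\eta$ prevents this cancellation. The log modulus therefore performs a random walk, and it needs a stretch of order $m_{\xi,n}^2$ to climb from $-m_{\xi,n}$ to zero. Until then the estimator is accurate, because both it and its target are tiny.

The second estimator is approximately $n^{-1/2}/\check\varphi_\xi$ in modulus. It fails when the same walk descends by $m_{\eta,n}$.

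## 5 Conclusions

Under Assumptions 1 and 2, the LV and CZ estimators remain uniformly consistent past their noise floor. They fail at a Brownian hitting time, and the order of that frequency is often $\log^2n$. Our results do not cover ordinary smooth denominators (Case 1, and Case 3 for the CZ estimators) or exponents $\rho<1$. In those settings the passage through the noise floor takes place over a long interval, and a different analysis is needed.

## A Proofs of the Main Results

### A.1 Notation and elementary bounds

Write $\ell=\log n$. Positive constants $c,C$ depend only on the two laws and on $a$. By conjugate symmetry, only $t\ge0$ need be considered. Define
$$
q=\frac{\mathrm ib_1}{b_0}=\frac{\varphi_\xi'}{\varphi_\xi}-\mathrm i\mathbb E\xi,\qquad z=\sqrt n\,b_0,
$$
$$
W_n(s)=n^{-1/2}\sum_j\{U_je^{\mathrm isV_j}-b_1(s)\},\qquad Z_n(s)=n^{-1/2}\sum_j\{e^{\mathrm isV_j}-b_0(s)\}.
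$$
Then $\check\varphi_\xi=\varphi_\xi e^{\Delta_n}$, where
$$
\Delta_n(t)=\int_0^te_n(s)\,ds+\mathrm it\omega_n,\qquad e_n=\frac{\mathrm iW_n-qZ_n}{z+Z_n}.
$$
Here $\omega_n=0$ for LV, and $\omega_n=\mathbb EY_1-\bar m=O_P(n^{-1/2})$ for CZ.

By Assumption 1, both $\varphi_X$ and $\varphi_\epsilon$ satisfy
$$|\varphi(t)|\le C|\varphi(s)|,\qquad 0\le s\le t. \tag{A.1}$$
Now let $\varphi$ be $b_0$, or a factor of $b_0$ with exponent $\rho$. On $[0,\infty)$ we can write $|\varphi|\asymp e^{-\Phi}$ with $\Phi'(s)\asymp(1+s)^{\rho-1}$. Therefore, for $t,u\ge0$,
$$
\int_0^t\frac{(1+s)^{\rho-1}}{|\varphi(s)|}ds\le\frac C{|\varphi(t)|},\quad \int_t^\infty(1+s)^{\rho-1}|\varphi(s)|^{1/2}ds\le C|\varphi(t)|^{1/2},\quad |\varphi(t+u)|\le Ce^{-cu}|\varphi(t)|. \tag{A.2}
$$
Since $-\log|b_0(s_n/2)|\sim2^{-\rho}\ell/2$, we have $|z|\ge n^{1/5}$ on $[0,s_n/2]$ for large $n$. Also $|z|\ge1$ on $[0,s_n]$, and $|z|\le C$ on $[s_n,\infty)$.

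Next,
$$|b_k(s)|\le Ce^{-c|s|^\rho},\qquad k=0,1,2. \tag{A.3}$$
For $k\le1$ this follows from Assumption 2. For $k=2$, use
$$b_2(s)=\varphi_\zeta(s)\{\mathbb E[(\xi-\mathbb E\xi)^2e^{\mathrm is\xi}]+\varphi_\xi(s)\operatorname{Var}\eta\}.$$
The claim is clear if $\varphi_\zeta$ has exponent $\rho$. Otherwise $\varphi_\xi$ does. Since $\varphi_\xi'''$ is bounded,
$$h^2\varphi_\xi''(s)=\varphi_\xi(s+2h)-2\varphi_\xi(s+h)+\varphi_\xi(s)+O(h^3).$$
Taking $h=|\varphi_\xi(s)|^{1/3}$ and using (A.1) gives $|\varphi_\xi''(s)|\le C|\varphi_\xi(s)|^{1/3}$, which proves (A.3).

Third moments imply that the increments of $W$ and $Z'$ over a distance $h$ have mean square $O(|h|)$. We may thus take $W$ continuous and $Z$ continuously differentiable. Because $b_1(0)=0$, the variables $W(s)$ and $Z(s)$ are independent for each $s$. As $Z(s)$ is standard complex normal,
$$\|(w+Z(s))^{-1}\|_p\le C_p(1+|w|)^{-1},\qquad w\in\mathbb C,\ 1\le p<2. \tag{A.4}$$
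In particular, $S$ is well defined.

Finally, let $Q_n=\sqrt n(\hat\psi-\varphi_{Y_1})$. The second moments of $Q_n(t)$ and $Q_n'(t)$ are bounded uniformly in $n$ and $t$. Hence so is $\mathbb E\sup_{[t,t+1]}|Q_n|^2$. Summing over unit intervals gives
$$\sup_{t\ge0}\frac{|Q_n(t)|}{1+|t-s_n|}=O_P(1). \tag{A.5}$$
For deterministic $t_n\to\infty$, Lindeberg's theorem gives $\operatorname{Re}Q_n(t_n)\Rightarrow N(0,1/2)$. The distribution functions converge uniformly, so
$$|\sqrt n\,\hat\psi(t_n)|^{-1}=O_P(1). \tag{A.6}$$

### A.2 Proof of Theorem 1(i)

**Step 1: Smoothing and chaos expansion.** For $\theta\ge1$, put $\lambda=\theta/(1+\theta)$ and
$$g_\theta(w)=\frac{1-e^{-\theta|w|^2}}{w},\qquad S_\theta(u)=\operatorname{Re}\int_0^u\mathrm iWg_\theta(Z)\,ds.$$
By scaling, the derivatives of $g_\theta$ of order $j\le2$ are bounded by $C\theta^{(j+1)/2}$.

Let $L_k^{(1)}$ denote the Laguerre polynomials and let colons denote Wick products. Define
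$$P_k(Z)=\frac{\bar ZL_k^{(1)}(|Z|^2)}{k+1}=\frac{(-1)^k}{(k+1)!}:\!Z^k\bar Z^{k+1}\!:,\qquad\text{so that}\quad\|P_k(Z)\|_2^2=\frac1{k+1}.$$
Integrating the generating function $\sum_kL_k^{(1)}(x)v^k=(1-v)^{-2}e^{-xv/(1-v)}$ over $v\in[0,\lambda]$ gives
$$g_\theta(Z)=\sum_{k\ge0}\lambda^{k+1}P_k(Z).$$

By the independence of $W(s)$ and $Z(s)$, the variable $F_k=WP_k(Z)$ is a Wick product of order $2k+2$. Terms with different $k$ are therefore orthogonal. Wick's theorem (Janson 1997, Chapter 3) gives
$$
\Gamma_k(h):=\mathbb E[F_k(h)\overline{F_k(0)}]=\frac{(b_2b_0^k+kb_1^2b_0^{k-1})\bar b_0^{\,k+1}}{k+1},\qquad \Gamma_k^*(h):=\mathbb E[F_k(h)F_k(0)]=|b_1|^2r^k.
$$
For $|h|\le1$ we have $|b_0|\le e^{-ch^2}$ and $|b_1|\le C|h|$. For $|h|\ge1$ we have $|b_0|\le1-c$ and (A.3). Hence
$$\int(|\Gamma_k|+|\Gamma_k^*|)\,dh\le C(k+1)^{-3/2}.$$
For $\theta'\ge\theta$, it follows that
$$
\|S_{\theta'}(u)-S_\theta(u)\|_2^2\le Cu\sum_k\min\Big\{1,\frac{k+1}\theta\Big\}^2(k+1)^{-3/2}\le Cu\,\theta^{-1/2}. \tag{A.7}
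$$
By dominated convergence, $S_{\theta'}(u)\to S(u)$ in $L^1$ as $\theta'\to\infty$. By Fatou's lemma, (A.7) also holds with $S$ in place of $S_{\theta'}$.

**Step 2: The variance.** The covariance function of $\operatorname{Re}(\mathrm iF_k)$ is $\frac12\operatorname{Re}(\Gamma_k-\Gamma_k^*)$. Denote its integral by $v_k$. We have
$$\operatorname{Re}q=-\Lambda_\xi',\qquad b_2/b_0+q^2=\operatorname{Var}\eta-(\log\varphi_\xi)''.$$
Consequently
$$\operatorname{Re}(\Gamma_k-\Gamma_k^*)=\frac{r^{k+1}}{k+1}(\operatorname{Var}\eta+\Lambda_\xi'')-2r^{k+1}(\Lambda_\xi')^2 .$$
Integrate the $\Lambda_\xi''$ term by parts, using $r'=-2r(\Lambda_\xi'+\Lambda_\zeta')$. This yields
$$v_k=\int\left\{\frac{\operatorname{Var}\eta}2\,\frac{r^{k+1}}{k+1}+r^{k+1}\Lambda_\xi'\Lambda_\zeta'\right\}dh .$$

The integral of the second term is a positive multiple of $\int(|\varphi_\xi|^{2k+2})'(|\varphi_\zeta|^{2k+2})'\,dh$. By Parseval's identity, this equals $2\pi\int x^2f_1f_2\,dx\ge0$, where $f_1,f_2$ are the bounded densities with those characteristic functions. Thus $0<v_k\le C(k+1)^{-3/2}$.

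Both terms in (2) are absolutely integrable, because $1-r\asymp h^2$ and $\Lambda_\xi'\Lambda_\zeta'=O(h^2)$ near zero. Summing over $k$ gives $\sum_kv_k=\sigma_*^2$. The long-run variance of $S_\theta$ is $\sigma_\theta^2=\sum_k\lambda^{2k+2}v_k>0$, and it tends to $\sigma_*^2$ as $\theta\to\infty$.

**Step 3: Finite-dimensional limits.** We use Proposition 3.1 and Theorem 1.1 of Nourdin, Peccati and Reinert (2009). For a centered Gaussian functional $I\in\mathbb D^{2,4}$ with Malliavin derivative $DI$, they state that
$$\mathbb EI^4\le9\,\mathbb E\|DI\|^4,\qquad d_W\big(I,N(0,\operatorname{Var}I)\big)\le C\,(\mathbb E\|D^2I\|_{\rm op}^4)^{1/4}(\mathbb E\|DI\|^4)^{1/4}.$$
Here $d_W$ is the Wasserstein distance, and $C$ is uniform when $\operatorname{Var}I$ is bounded away from zero.

Take $I=\int w(s)\operatorname{Re}\{\mathrm iWg_\theta(Z)\}\,ds$, where $w$ is a step function with compact support. The covariances between the four real coordinates of $(W,Z)$ at lag $h$ are bounded by $\Psi(h)=\sum_{k\le2}|b_k(h)|$. This function is bounded and integrable. The chain rule and the inequalities of Minkowski and Hölder give
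$$(\mathbb E\|DI\|^4)^{1/2}\le C\theta^2\iint|w(s)w(s')|\Psi(s-s')\,ds\,ds'\le C\theta^2\|w\|_2^2 .$$
Similarly, with $s_5=s_1$,
$$\mathbb E\|D^2I\|_{\rm op}^4\le\mathbb E\operatorname{tr}(D^2I)^4\le C_\theta\int\prod_{j=1}^4|w(s_j)|\Psi(s_j-s_{j+1})\,ds_1\cdots ds_4\le C_\theta\|w\|_\infty^3\|w\|_1 .$$

Let $w(s)=T^{-1/2}w_0(s/T)$ with $w_0\neq0$ fixed. Then the last bound is $O(1/T)$, and $\operatorname{Var}I\to\sigma_\theta^2\|w_0\|_2^2$. So the finite-dimensional laws of $T^{-1/2}S_\theta(T\cdot)$ converge to those of $\sigma_\theta B$. Letting $\theta\to\infty$ and using (A.7) gives the same conclusion for $S$ and $\sigma_*B$.

**Step 4: Tightness.** Step 3 with $w=1_{[0,u]}$ gives $\|S_\theta(u)\|_4\le C\theta\sqrt u$. Interpolating with (A.7),
$$\|S_{2\theta}(u)-S_\theta(u)\|_{11/5}\le C\sqrt u\,(\theta^{-1/4})^{9/11}\theta^{2/11}=C\sqrt u\,\theta^{-1/44}.$$
Summing over $\theta=2^j$ yields $\|S(u)\|_{11/5}\le C\sqrt u$ for all $u>0$. Since $S$ has stationary increments and $11/5>2$, Kolmogorov's criterion gives tightness. $\square$

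The same criterion gives $\mathbb E\sup_{u\le T}|S(u)|\le C\sqrt T$. The Borel–Cantelli lemma along $T=2^j$ then shows that
$$S(u)/u\to0\quad\text{almost surely as }u\to\infty. \tag{A.8}$$

### A.3 Proof of Theorem 1(ii)

Let $T=2\ell^a$, $J=[s_n/2,T]$ and $e=(\mathrm iW-qZ)/(z+Z)$. By Hölder's inequality and (A.4),
$$\mathbb E|e(s)|\le C(1+s)^{\rho-1}(1+|z(s)|)^{-1}. \tag{A.9}$$
Also $\sup_{[0,T]}|Z_n|\le\int_0^T|Z_n'|=O_P(T)$.

**Lemma 1.** *For each $n$, the process $(W,Z)$ can be realized on an extension of the sample space so that, for some $c>0$,*
$$\sup_J|Z_n-Z|+\int_J|W_n-W|+\int_J(1+|z|)|e_n-e|=O_P(n^{-c}).$$
*With probability tending to one, $z+Z_n$ has no zero in $[0,T]$.*

*Proof.* Take a grid in $J$ with mesh $n^{-\alpha}$. The real and imaginary parts of $(W_n,Z_n)$ on this grid form a vector of dimension $d\le n^{2\alpha}$, for large $n$.

We use Yurinskii's coupling (Pollard 2002, Section 10.4). It states that a sum of independent centered vectors $x_j\in\mathbb R^d$ can be coupled with a centered Gaussian vector of the same covariance, so that their distance exceeds $3\varepsilon$ with probability at most $Cy(1+|\log y|/d)$. Here $y=d\varepsilon^{-3}\sum_j\mathbb E|x_j|^3$. In our case $\sum_j\mathbb E|x_j|^3\le Cd^{3/2}n^{-1/2}$. The choice $\varepsilon=n^{-1/12}$ gives $y\le Cn^{5\alpha-1/4}$.

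Let $\Sigma_n$ be the covariance matrix of this vector, and $\Sigma$ that of $(W,Z)$ on the grid. Their entries differ by terms of the form $b_k(s+s')$ and $b_k(s)b_l(\pm s')$, with $s,s'\ge s_n/2$. By (A.3), these terms are $O(n^{-c_0})$ for some $c_0>0$. Since
$$\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\|\Sigma_n-\Sigma\|_{\rm op}^{1/2},$$
the two Gaussian vectors can be coupled within $O_P(dn^{-c_0/2})$. Choose $\alpha<\min(1/20,c_0/4)$. Glue the two couplings, and extend $(W,Z)$ off the grid by its conditional law.

The derivatives $Z_n'$ and $Z'$ have bounded second moments. By the Cauchy–Schwarz inequality, the largest oscillation of $Z_n$ or $Z$ over a grid cell is $O_P((Tn^{-\alpha})^{1/2})$. The increments of $W_n$ and $W$ over a distance $h$ have mean square at most $2h\,\mathbb E[U^2|V|]$. This proves the first two bounds.

Next put $H=z+Z$. Assumption 2 gives $|z'|\le CT^{\rho-1}|z|$ on $J$. By (A.4),
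$$\mathbb E[|H'||H|^{-3/2}]\le\|H'\|_5\,\|H^{-1}\|_{15/8}^{3/2}\le CT^{\rho-1}.$$
Apply the inequality $\sup_Jf\le|J|^{-1}\int_Jf+\int_J|f'|$ to $f=(|H|^2+\varepsilon)^{-1/4}$, and let $\varepsilon\downarrow0$. We obtain $\mathbb E\sup_J|H|^{-1/2}\le CT^\rho$.

Together with the first bound, this gives $\sup_J|z+Z_n|^{-1}=O_P(\ell^C)$. Hence also $\sup_J(1+|z|)/|z+Z_n|=O_P(\ell^C)$. The third bound now follows from (A.9) and the identity
$$e_n-e=\frac{\mathrm i(W_n-W)-(q+e)(Z_n-Z)}{z+Z_n}.$$
On $[0,s_n/2]$ we have $|z|\ge n^{1/5}$. So $|z+Z_n|\ge|z|/2$ throughout that interval with probability tending to one. $\square$

**Lemma 2.** *For deterministic weights $w_n\ge0$,*
$$\int_0^{s_n}w_n|e_n|=O_P\left(\int_0^{s_n}\frac{w_n(s)(1+s)^{\rho-1}}{|z(s)|}ds+\sup_{[0,s_n]}\frac{w_n}{|z|}\right).$$
*In particular, $\sup_{[0,s_n]}|\Delta_n|=O_P(1)$ and $\sup_{[0,s_n/2]}|\Delta_n|=o_P(1)$.*

*Proof.* With probability tending to one, $|e_n|\le2(|W_n|+|q||Z_n|)/|z|$ on $[0,s_n/2]$. The numerator has mean at most $C(1+s)^{\rho-1}$. On $[s_n/2,s_n]$, use Lemma 1 and (A.9). Markov's inequality gives the first claim. The others follow from (A.2), taking $w_n=1$ and $w_n=1_{[0,s_n/2]}$. $\square$

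*Proof of Theorem 1(ii).* We have
$$q+e-\frac{\mathrm iW}Z=\frac{zq}{z+Z}+\mathrm iW\left(\frac1{z+Z}-\frac1Z\right).$$
The last difference is bounded both by $|z|/(|Z||z+Z|)$ and by $1/|Z|+1/|z+Z|$. Taking the geometric mean,
$$\left|\frac1{z+Z}-\frac1Z\right|\le|z|^{1/2}\left(\frac1{|Z|}+\frac1{|z+Z|}\right)^{3/2}.$$
Use the independence of $W(s)$ and $Z(s)$, then (A.4) and (A.2), to get
$$\mathbb E\int_{s_n}^T\left|q+e-\frac{\mathrm iW}Z\right|ds\le C\int_{s_n}^\infty(1+s)^{\rho-1}|z|^{1/2}ds\le C. \tag{A.10}$$
Now
$$\log|\check\varphi_\xi(s_n+u)|=-m_{\xi,n}+\operatorname{Re}\Delta_n(s_n)+\operatorname{Re}\int_{s_n}^{s_n+u}(q+e_n)\,ds.$$
Lemmas 1 and 2 and (A.10) prove the claim with $S_n(u)=\operatorname{Re}\int_{s_n}^{s_n+u}\mathrm iW/Z\,ds$. By stationarity, $S_n$ has the law of $S$. $\square$

### A.4 Proofs of Theorem 2, Corollary 1 and Theorem 3

*Proof of Theorem 2.*

**Step 1: Below the noise floor.** Let $\varphi$ be the target. Put $\varphi^*=\varphi_X$ for $\hat\varphi_\epsilon$, and $\varphi^*=\varphi_\epsilon$ for $\hat\varphi_X$ and $\tilde\varphi_\epsilon$. Then $|b_0|=|\varphi\varphi^*|$ and
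$$e^{-m_n}=|\varphi(s_n)|=n^{-1/2}/|\varphi^*(s_n)|.$$
Set $A_n=1$ if $\varphi$ is OS, and $A_n=\ell$ otherwise. In both cases $\log A_n=o(m_n)$. If $\varphi$ is OS, then $\varphi^*$ has exponent $\rho$. Using (A.2) in that case and (A.1) in the other,
$$\int_0^{s_n}\frac{(1+s)^{\rho-1}}{|\varphi^*(s)|}ds+\sup_{t\le s_n}\frac{1+s_n-t}{|\varphi^*(t)|}\le\frac{CA_n}{|\varphi^*(s_n)|}. \tag{A.11}$$
By (A.1) and Lemma 2 with $w_n=|\varphi|$,
$$\sup_{[0,s_n]}|\varphi\Delta_n|\le C\int_0^{s_n}|\varphi||e_n|+s_n|\omega_n|=O_P(A_ne^{-m_n}).$$
The estimation errors are
$$\check\varphi_\xi-\varphi_\xi=\varphi_\xi(e^{\Delta_n}-1),\qquad \check\varphi_\eta-\varphi_\eta=\varphi_\eta(e^{-\Delta_n}-1)+\frac{Q_ne^{-\Delta_n}}{\sqrt n\,\varphi_\xi}. \tag{A.12}$$
Since $\sup_{[0,s_n]}|\Delta_n|=O_P(1)$, (A.5) and (A.11) give
$$R_n(s_n)=O_P(A_ne^{-m_n})\le e^{-m_n+o_P(m_n)}.$$

**Step 2: Above the noise floor.** We claim that
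$$\log\sup_{0\le u\le u_n}|\check\varphi(s_n+u)|=-m_n+M_n+o_P(\sqrt{u_n}). \tag{A.13}$$
For $\check\varphi_\xi$ this follows directly from Theorem 1(ii). For $\check\varphi_\eta$, that theorem gives, uniformly in $u\le u_n$,
$$|\check\varphi_\eta(s_n+u)|=|\sqrt n\,\hat\psi(s_n+u)|\,e^{-m_{\eta,n}-S_n(u)+O_P(1)}. \tag{A.14}$$
In the LV construction, $\sqrt n|\varphi_{Y_1}|=|z|\le C$ past $s_n$. By (A.5), the first factor in (A.14) is then $O_P(1+u_n)$. This proves the upper bound in (A.13).

For the lower bound, fix $k$ and apply (A.6) at the points $s_n+ju_n/k$, $0\le j\le k$. The left side of (A.13) is at least
$$-m_n+\max_j\{-S_n(ju_n/k)\}-O_P(1).$$
By tightness in Theorem 1(i), for large $k$ this maximum is within $\varepsilon\sqrt{u_n}$ of $M_n$ with probability at least $1-\varepsilon$, for all large $n$. This proves (A.13). The lower bound applies to $\tilde\varphi_X$ as well.

By (3), $M_n+o_P(\sqrt{u_n})\to\infty$ in probability, whereas $|\varphi|\le Ce^{-m_n}$ past $s_n$. So (A.13) remains true with $\check\varphi-\varphi$ in place of $\check\varphi$. Combining this with Step 1 completes the proof. $\square$

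*Proof of Corollary 1.* Fourier inversion gives
$$\sup_x|\check f(x)-f(x)|\le Ch_n^{-1}R_n(h_n^{-1})+C\int_{c/h_n}^\infty|\varphi(t)|\,dt.$$
The first term is $n^{-\nu+o_P(1)}$ by Theorem 2 and (3). Since $\nu>0$, the target has exponent $\rho\ge1$. As $h_n^{-1}\gg\log n$, the second term is smaller than every power of $1/n$. $\square$

*Proof of Theorem 3.* Fix $x>0$ and let $u_n=xm_n^2$. We first show that, for all four estimators,
$$e^{-m_n+M_n+o_P(m_n)}-1\ \le\ R_n(s_n+u_n)\ \le\ e^{-m_n+M_n+o_P(m_n)}+o_P(1). \tag{A.15}$$
By the preceding proof, only the upper bound for $\tilde\varphi_X$ remains. In this case $m_n=\ell/4$.

On $[0,s_n]$, use (A.12). The first term is uniformly $o_P(1)$ by Lemma 2, because $\sup_{t\ge s_n/2}|\varphi_X(t)|\to0$. The second term is $O_P(s_nn^{-1/4})$ by (A.5).

Past $s_n$, (A.1) and (A.2) give
$$\sqrt n\,|\varphi_{Y_1}(s_n+u)|e^{-m_n}\le Ce^{-cu}|\varphi_X(s_n)|.$$
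Hence (A.14) and (A.5) yield, uniformly in $u\le u_n$,
$$|\tilde\varphi_X(s_n+u)|\le O_P(1)\left\{|\varphi_X(s_n)|e^{-cu-S_n(u)}+(1+u_n)e^{-m_n+M_n}\right\}.$$
The first term in braces is uniformly $o_P(1)$ by (A.8). Since $\varphi_X$ also tends to zero, (A.15) follows.

By (3), $M_n/m_n\Rightarrow\sigma_*\sqrt x|N|$, and this limit has no atom at $1$. So for every $\delta>0$, the events $\{R_n(s_n+u_n)>\delta\}$ and $\{M_n>m_n\}$ differ by a set of vanishing probability. Consequently
$$\mathbb P\{R_n(s_n+xm_n^2)>\delta\}\to p(x):=\mathbb P\{(\sigma_*N)^{-2}<x\}.$$
The function $p$ is continuous and positive on $(0,\infty)$, with $p(0+)=0$ and $p(\infty)=1$. Since $R_n$ is nondecreasing, both parts of the theorem follow. $\square$

### A.5 Proof of Theorem 4

Let $\chi(x)=\min(x,1)$, $g(w)=\chi(|w|)/w$ and $S^\circ(u)=\operatorname{Re}\int_0^u\mathrm iWg(Z)\,ds$.

**Step 1: The invariance principle.** We have $|g|\le1$ and $g(e^{\mathrm it}w)=e^{-\mathrm it}g(w)$. Hence $g(Z)=\sum_k\alpha_kP_k(Z)$ in $L^2$, with real coefficients satisfying
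$$\sum_k\frac{\alpha_k^2}{k+1}\le1,\qquad\alpha_0=\mathbb E\chi(|Z|)>0.$$
In Section A.2, replace $g_\theta$ by
$$\sum_k\lambda^{k+1}\alpha_kP_k(w)=\lambda^{1/2}\,\mathbb Eg\big(\lambda^{1/2}w+(1-\lambda)^{1/2}Z(0)\big),$$
where the equality is Mehler's formula. Its derivatives of order $j\le2$ are bounded by $C\theta^{j/2}$, and it converges to $g$ in $L^2$ of the Gaussian measure. Inequality (A.7) persists, because $\min\{1,(k+1)/\theta\}^2(k+1)^{-1/2}\le\theta^{-1/2}$. The rest of Section A.2 is unchanged. Thus $S^\circ$ satisfies Theorem 1(i) with variance $\sum_k\alpha_k^2v_k\in(0,\infty)$.

**Step 2: The approximation.** Before projection, the estimator is $\varphi^\circ(t)=\varphi_X(t)\exp\int_0^te_n^\circ$, where
$$e_n^\circ=(q+e_n+\mathrm i\mathbb EY_1)\,\chi(|z+Z_n|)-q-\mathrm i\mathbb EY_1.$$
With probability tending to one, $e_n^\circ=e_n$ on $[0,s_n/2]$. Define $e^\circ$ in the same way from $(e,Z)$. Since $\chi$ is bounded and Lipschitz, Lemma 1 and (A.9) give $\int_J|e_n^\circ-e^\circ|=o_P(1)$. Moreover,
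$$|e^\circ|\le|e|+(|q|+C)\,1\{|z+Z|<1\}.$$
By (A.4), $e^\circ$ therefore obeys (A.9). Thus $\int_0^{s_n}|e_n^\circ|=O_P(1)$ and $\int_0^{s_n/2}|e_n^\circ|=o_P(1)$. It follows that $\sup_{[0,s_n]}|\varphi^\circ-\varphi_X|=o_P(1)$.

Past $s_n$,
$$\big|\operatorname{Re}\{q+e^\circ-\mathrm iWg(Z)\}\big|\le|q+e-\mathrm iW/Z|+|z||W/Z| .$$
By (A.10) and (A.2), the integral of the right side over $[s_n,T]$ has bounded mean. So Theorem 1(ii) holds for $\varphi^\circ$, with $S^\circ$ in place of $S$. This gives (A.15) for $\varphi^\circ$.

**Step 3: The projection.** Projection onto the unit disc cannot increase the error. If $|\varphi^\circ(t)|\ge1$ at some $t\ge s_n$, the projected estimator has error at least $1-o(1)$ there. Hence, for $\delta\in(0,1)$, the last paragraph of the proof of Theorem 3 applies and gives both claims. $\square$
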